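# Boosting with Abstention Learns Regular Polynomial Classifiers over Gaussian Inputs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a boosting algorithm whose abstention risk is at most $\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the zero-one error of the best regular polynomial classifier. The inputs are standard Gaussian in $\mathbb R^d$ and the labels are arbitrary. For a fixed degree, number of classes, regularity constant and abstention cost $c<\frac12$, the algorithm uses $\mathrm{poly}(d)\,\widetilde O(1/\epsilon)$ time and examples, and only $\mathrm{poly}(d)\,\widetilde O(\log\frac1\epsilon)$ labels. Regularity means that the decision boundary is smooth and stably determines the scores. We prove that it holds, with a dimension-free constant, when the leading forms of the scores are jointly far from short sums of products. In high dimension, any scores acquire this property after a small fixed random perturbation. For regular classifiers, we deduce polynomial-time learning under Massart noise and, with two classes, a polynomial-time approximation scheme. In the statistical query model, polynomial complexity is impossible at $c=\frac12$, and also if regularity is dropped.

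## 1 Introduction

A classifier that may abstain pays a fixed cost $c$ instead of risking a mistake. This models applications in which a hard instance can be passed to a person or to a slower system. We study a computational benefit of this option: it can make an intractable learning problem tractable.

The usual algorithms for abstention minimize a convex surrogate. Bartlett and Wegkamp [3] threshold the magnitude of a score. Cortes, DeSalvo and Mohri [6] learn a predictor $h$ and a rejector $r$ together by boosting. They prove calibration over all measurable functions and bound the risk by the empirical surrogate loss. These results do not say how the output compares, in the true loss, with the best classifier of a misspecified family.

Without abstention, that comparison is hard. Error $\mathrm{OPT}+\epsilon$ has statistical query complexity $d^{\Omega(1/\epsilon^2)}$ even for halfspaces with Gaussian inputs [14]. For polynomial threshold functions, the best polynomial-time guarantee we know of is $O(\mathrm{OPT}^{1-\alpha})+\epsilon$, for any fixed $\alpha>0$ [11]. With abstention at a cost $c<\frac12$, Bousquet and Zhivotovskiy [4] showed that $\widetilde O(1/\epsilon)$ examples suffice to match $\mathrm{OPT}$ within $\epsilon$. Puchkin and Zhivotovskiy [25] obtained exponential savings in labels. Their procedures minimize the zero-one loss over the family and are not efficient in general. Appendix A discusses other work.

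We obtain both statistical gains in polynomial time, for regular polynomial classifiers of any fixed degree, with any fixed number of classes and Gaussian inputs. These classifiers may depend nonlinearly on all $d$ coordinates. To our knowledge, even error $O(\mathrm{OPT})+\epsilon$ was not known to be achievable for them in polynomial time.

The algorithm works in a shrinking band around its estimate of the decision boundary, where it boosts to constant accuracy only. Either the resulting pair already beats the benchmark, or it is close enough to the benchmark to halve the width of the band.

Our benchmark does not abstain, as in [4, 25]. The exponent of $d$ is a large constant, so the result concerns complexity and is not a practical proposal.

Section 2 defines the model. Section 3 states the guarantees and the structural results behind them. Section 4 presents and analyzes the algorithm, and Section 5 gives lower bounds.

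## 2 Preliminaries

### 2.1 Abstention model

Examples $(x,y)\in\mathbb R^d\times\{1,\dots,n\}$ are drawn i.i.d., with $d\ge2$ and $x\sim\mathcal N(0,I)$. Nothing is assumed about the law of $y$ given $x$. A pair $(h,r)$ predicts $h(x)$ if $r(x)>0$ and abstains otherwise. Its risk [5, 6] is
$$R(h,r)=\mathbb E\big[1_{h(x)\ne y}1_{r(x)>0}+c\,1_{r(x)\le0}\big].$$
We write $\mu=\frac12-c$ and $\mathrm{err}(f)=\mathbb P[f(x)\ne y]$. We identify a label $a$ with the basis vector $e_a\in\mathbb R^n$. The learner may look at $x$ before requesting $y$. Time is counted in real arithmetic operations.

### 2.2 Polynomial classifiers

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|_p$ the Gaussian $L^p$ norm. Put $\|\cdot\|=\|\cdot\|_2$ and $\|\psi\|_{1,p}=\|\psi\|_p+\|\nabla\psi\|_p$.

A *score* is a vector $P=(P_1,\dots,P_n)$ of polynomials of degree at most $q$ with $\sum_aP_a=0$. Scores form a Euclidean space $\mathcal V$ under $\|\cdot\|$. We write $P_{ab}=P_a-P_b$ and $f_P=\operatorname{argmax}_aP_a$, with ties broken by index.

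For $K\ge1$, a score $P$ of norm one is **$K$-regular** if the following hold.

* **Smoothness.** For all $a\ne b$, $\ \mathbb E\big[(P_{ab}^2+|\nabla P_{ab}|^2)^{-4}\big]\le K$.
* **Rigidity.** For all $P'\in\mathcal V$ of norm one, $\ \mathbb P[f_{P'}\ne f_P]\ge\|P'-P\|/K$.

Let $\mathrm{OPT}$ be the infimum of $\mathrm{err}(f_P)$ over $K$-regular scores.

We use standard facts about Gaussian space [21, 23]. The orthonormal Hermite polynomials $H_\alpha$ satisfy $\mathcal LH_\alpha=|\alpha|H_\alpha$, where $\mathcal L=x\cdot\nabla-\Delta$. Hence the projection $\Pi_m$ onto degree at most $m$ satisfies
$$\|\phi-\Pi_m\phi\|_{1,2}\le2\|\mathcal L\phi\|/\sqrt m. \tag{1}$$
By hypercontractivity, a polynomial $p$ of degree at most $m$ satisfies $\|p\|\le e^m\|p\|_1$ and $\|p\|_s\le(s-1)^{m/2}\|p\|$ for $s\ge2$. In particular, the $L^s$ norms of $p$, $\nabla p$, $\nabla^2p$ and $\mathcal Lp$ are at most $C_{m,s}\|p\|$ in every dimension.

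In the analysis of the algorithm, $C$ denotes constants depending only on $(n,q,K)$.

## 3 Theoretical analysis

### 3.1 Learning guarantees

**Theorem 1.** *Fix $n,q,K$ and $c\in(0,\frac12)$. There is a constant $\kappa$ with the following property. Let $\epsilon,\delta\in(0,\frac12)$ and $J=\lceil\log_2(2/\epsilon)\rceil$. For standard Gaussian inputs and arbitrary labels, the algorithm of Figure 1 returns, with probability at least $1-\delta$, a pair with*
$$R(h,r)\le\mathrm{OPT}+\epsilon .$$
*It draws at most $d^\kappa\epsilon^{-1}\log\frac J\delta$ examples, requests at most $d^\kappa J\log\frac J\delta$ labels, and runs in time $d^\kappa\epsilon^{-1}\log^2\frac J\delta$. For fixed $(n,q,K)$, the exponent $\kappa$ is polynomial in $1/(1-2c)$.*

The proof is in Section 4.4. The theorem has two consequences for learners that must always predict.

**Corollary 2.** *Fix $n,q,K$ and assume standard Gaussian inputs. Each of the following can be done with resources of the form given in Theorem 1.*

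1. *Fix $\eta<\frac12$. If a $K$-regular $P$ satisfies $\mathbb P[y\ne f_P(x)\mid x]\le\eta$ for all $x$, find $h$ with $\mathbb P[h\ne f_P]\le\epsilon$.*
2. *Fix $\alpha>0$ and $n=2$. For arbitrary labels, find a randomized classifier with error at most $(1+\alpha)\mathrm{OPT}+\epsilon$.*

*Proof.* For the first claim, take $c\in(\eta,\frac12)$. At each $x$, every action other than predicting $f_P(x)$ has excess conditional loss at least $c-\eta$. Apply Theorem 1 with accuracy $(c-\eta)\epsilon$.

For the second, take $2c=1/(1+\alpha)$ and accuracy $2c\epsilon$. Replace each abstention by a fair coin. The resulting error is at most $R(h,r)/(2c)$. ∎

### 3.2 Regularity of generic scores

Let $p^{[q]}$ be the degree-$q$ Hermite component of a polynomial $p$, and set
$$\mathcal S_k=\Big\{\Big(\sum_{i=1}^ka_ib_i\Big)^{[q]}:\ \deg a_i<q,\ \deg b_i<q,\ \deg a_i+\deg b_i\le q\Big\}.$$
A score $P$ of norm one is **$(k,\beta)$-strong** if $(t\cdot P)^{[q]}$ is at distance at least $\beta$ from $\mathcal S_k$, for every unit vector $t\in\mathbb R^n$ with $\sum_at_a=0$.

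Apart from the normalization, this places no condition on the lower-degree terms. For a binary quadratic classifier, it suffices that the matrix of the quadratic part be far in Frobenius norm from all matrices of rank at most $2k$.

**Theorem 3.** *For all $n,q$ and $\beta>0$, there are $k$ and $K$ such that, in every dimension, every $(k,\beta)$-strong score is $K$-regular.*

**Proposition 4.** *Fix $n,q,k$ and $\sigma\in(0,1]$. Let $P^\circ\in\mathcal V$ have norm at most one. Let $\Xi$ be a centered Gaussian vector in $\mathcal V$ with covariance $I/\dim\mathcal V$. For large $d$, with probability $1-e^{-\Omega(d^q)}$, the normalization of $P^\circ+\sigma\Xi$ is $(k,\beta_0\sigma/\sqrt n)$-strong, where $\beta_0>0$ is an absolute constant.*

Both are proved in Appendix E. The constants in Theorem 3 come from a compactness argument and are not explicit. When Theorem 1 is applied to a perturbed score, the labels may be chosen adversarially after the perturbation.

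### 3.3 Approximation near the boundary

From here through Section 4, fix a $K$-regular $P$ and put $f=f_P$. For scores $S,S'$, define
$$B(S,t)=\{x:\ |S_{ab}(x)|\le t\text{ for some }a\ne b\},$$
$$T(S,S',t)=\{x:\ |S'_{ab}(x)-S_{ab}(x)|\ge|S_{ab}(x)|>t\text{ for some }a\ne b\}.$$
We call $B(S,t)$ a *band*. Outside $T(S,S',t)$, every difference with $|S_{ab}|>t$ has the same strict sign as $S'_{ab}$.

**Lemma 5.**

1. *If $\|S-P\|\le t$, then $\mathbb E[|\psi|1_{B(S,t)}]\le Ct\|\psi\|_{1,2}$ for every $\psi$ with $\|\psi\|_{1,2}<\infty$.*
2. *If $\|S-P\|\le\theta$, $\|S'-S\|\le\theta$ and $M\ge1$, then $\mathbb P[T(S,S',M\theta)]\le C\theta/M$.*

We next define the base functions. Fix a center $S$, a scale $\theta$ and an integer $M\ge1$, and put $B=B(S,M\theta)$. Cut $[-M,M]$ into intervals of length $1/M$ and add the two remaining rays. Group the points of $B$ into *cells* according to the piece that contains $S_{ab}/\theta$, for each $a<b$. There are at most $\Lambda=(2M^2+2)^{n(n-1)/2}$ cells. With $m=\Lambda^2M^8$, let
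$$\mathcal B=\{1_I\,H_\alpha\,e_a:\ I\text{ a cell},\ |\alpha|\le m,\ 1\le a\le n\}.$$
Each base function abstains outside its cell. There are at most $N=n\Lambda(d+1)^m$ of them.

**Lemma 6.** *Suppose $\|S-P\|\le\theta$. There is a function $F$ that equals $f_S$ outside $B$, equals a linear combination of $\mathcal B$ with coefficients in $[-1,1]$ on $B$, and satisfies $\mathbb E|f-F|_1\le C\theta/M$.*

The error is proportional to $\theta$, while the degree $m$ does not depend on $\theta$. This is why $\epsilon$ does not appear in the exponent of $d$. Both lemmas are proved in Appendix B.

## 4 Boosting algorithm

```
1  S_0 ← 0;  θ_j ← 2^(−j) for j = 0,…,J
2  for j ← 0 to J do
3      (g_j, h_j, r_j) ← BOOST(S_j, θ_j)             ▷ Section 4.2
4      S_{j+1} ← RECENTER(S_j, θ_j, g_j)             ▷ Section 4.3
5  (h, r) ← (h_J, r_J)
6  for j ← J−1 down to 0 do
7      estimate R(h,r) − R(h_j,r_j) within θ_j/(2M)
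8      if the estimate is at least θ_j/(2M) then (h,r) ← (h_j,r_j)
9  return (h, r)
```
Figure 1: The algorithm. The constant $M$ is fixed in Section 4.4.

### 4.1 Objective function

For $g$ with values in the probability simplex of $\mathbb R^n$, define
$$\Phi(g)=\mathbb E\big[1-g_y(x)-\mu(1-|g(x)|^2)\big].$$
For a classifier $f$ we have $\Phi(f)=\mathrm{err}(f)$. Moreover, $\Phi$ is strongly convex because $c<\frac12$.

We convert $g$ into pairs. Let $h=\operatorname{argmax}_ag_a$, $s=\max_ag_a$ and $r_t=2s-1-t$. Then
$$\int_0^1R(h,r_t)\,dt\le\Phi(g). \tag{2}$$
To see this, draw $t$ uniformly from $[0,1]$ and first charge $\frac12$ for abstaining. If $s\ge\frac12$, the expected loss at $(x,y)$ is $1-s$ when $y=h(x)$, and $s$ otherwise. If $s<\frac12$, it is $\frac12$. In each case it is at most $1-g_y$. Lowering the cost to $c$ saves $\mu$ times the probability of abstaining, which is $\min(1,2-2s)\ge1-s^2\ge1-|g|^2$. This proves (2).

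### 4.2 Boosting inside a band

BOOST maintains a function $u:B\to[0,1]^n$, initially zero. It defines $g=f_S$ outside $B$. On $B$, it takes $g(x)$ to be the maximizer of $\langle u(x),v\rangle-\mu|v|^2$ over the simplex.

Put $\tau=\theta/(M(N+1))$ and $A=C_0M4^m$, for a sufficiently large $C_0=C_0(n,q,K)$. In each round, BOOST estimates
$$\mathbb E[1_B\langle y-u,b\rangle],\qquad b\in\mathcal B\cup\{1_Bg\},$$
within $\tau/4$. If no estimate exceeds $3\tau/4$ in absolute value, it stops. Otherwise it picks one that does, with sign $\pm$, and sets
$$u\leftarrow\operatorname{clip}_{[0,1]^n}\Big(u\pm\frac{\tau}{2A\theta}\,b\Big).$$
The number of rounds is capped at $4A^2M^2(N+1)^2+1$.

Finally, let $k'=\lceil AM\rceil$. For each $t\in\{0,1/k',\dots,1-1/k'\}$, BOOST estimates the contribution of $B$ to $R(h,r_t)$ within $\theta/M$. It returns $g$ and the pair with the smallest estimate.

**Lemma 7.** *Suppose $\|S-P\|\le\theta$ and the estimates have the stated accuracy. For a constant $C_1=C_1(n,q,K)$, the output satisfies*
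$$R(h,r)+\mu\|f-g\|^2\le\mathrm{err}(f)+C_1\theta/M. \tag{3}$$

The proof is in Appendix C.

### 4.3 Recentering

When $g$ is close to $f$, a better score can be extracted from $g$ without any labels. RECENTER does this by minimizing a localized hinge loss, following Awasthi, Balcan and Long [2]. Appendix D gives the procedure and its analysis.

**Lemma 8.** *There is $\nu=\nu(n,q,K)\in(0,1]$ such that the following holds for $\theta\le1$ and $\delta'\in(0,\frac12)$. RECENTER evaluates $g$ at $O(d^q\theta^{-1}\log\frac1{\delta'})$ unlabeled points and returns a score $S^+$ with $\|S^+-S\|\le\theta$. If $\|S-P\|\le\theta$ and $\|f-g\|^2\le\nu\theta$, then $\|S^+-P\|\le\theta/2$ with probability at least $1-\delta'$.*

### 4.4 Proof of Theorem 1

Set $M=\lceil(C_1+1)/(\mu\nu)\rceil$. The constants $C_1$ and $\nu$ do not depend on $M$. Choose a $K$-regular $P$ with $\mathrm{err}(f)\le\mathrm{OPT}+\epsilon/2$; the algorithm does not use $P$. Call stage $j$ *centered* if $\|S_j-P\|\le\theta_j$. Stage $0$ is centered.

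**Estimates.** Suppose stage $j$ is centered. We claim that each variable whose mean is estimated at scale $\theta_j$ has second moment at most $A\theta_j$, and vanishes outside a known set of probability at most $A\theta_j$. For BOOST, this follows from (5) in Appendix C.

For line 7, every $i\ge j$ satisfies
$$\|S_i-P\|\le\theta_j+\sum_{l\ge j}\theta_l\le3\theta_j.$$
The pair $(h_i,r_i)$ accepts and predicts $f$ outside $B(S_i,3M\theta_j)\cup T(S_i,P,3M\theta_j)$. By Lemma 5, the two pairs being compared therefore act differently with probability at most $CM\theta_j$. This proves the claim.

To reach accuracy $a\theta_j$, we use a median of means on $n'=O(Aa^{-2}\theta_j^{-1}\log\frac1{\delta'})$ fresh examples. We request labels only in the known set, and at most $2A\theta_jn'$ of them. If this cap is exceeded, the estimate is set to zero. At a centered stage, Chebyshev's and Chernoff's inequalities bound the failure probability by $\delta'$.

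In every case $1/a\le d^{O(m)}$, and each stage makes $d^{O(m)}$ estimates. Take $\delta'=\delta/(Jd^{O(m)})$. With probability at least $1-\delta$, all estimates at centered stages are accurate and all applicable calls to Lemma 8 succeed. We work on this event.

Each $g_j$ can be evaluated in time $d^{O(m)}$, and $\sum_j\theta_j^{-1}=O(1/\epsilon)$. The resource bounds follow with $\kappa=O(m)$. Because of the caps, they also hold at stages that are not centered.

**Forward pass.** Let $j^*$ be the first $j<J$ with $\|f-g_j\|^2>\nu\theta_j$, or $J$ if there is none. By Lemma 8, all stages $j\le j^*$ are centered.

If $j^*=J$, then (3) gives $R(h_J,r_J)\le\mathrm{err}(f)+\epsilon/2$. If $j^*<J$, then (3) and the choice of $M$ give
$$R(h_{j^*},r_{j^*})\le\mathrm{err}(f)-\theta_{j^*}/M.$$

**Backward pass.** At a centered stage $j$, line 8 never increases the risk of $(h,r)$, and it leaves $R(h,r)\le R(h_j,r_j)+\theta_j/M$.

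If $j^*<J$, the risk is thus at most $\mathrm{err}(f)$ once stage $j^*$ has been processed, whatever happened at finer scales. If $j^*=J$, the risk is at most $\mathrm{err}(f)+\epsilon/2$ at line 5. In both cases the remaining stages are centered, so the bound is preserved. Hence $R(h,r)\le\mathrm{OPT}+\epsilon$. ∎

## 5 Lower bounds

We first show that abstention is responsible for the polynomial running time. In the *halfspace detection problem* with advantage $\alpha$, the inputs are standard Gaussian and $y\in\{\pm1\}$. One must distinguish independent fair labels from labels with $\mathbb E[y\operatorname{sign}(w\cdot x)]\ge\alpha$ for some unit $w$.

This problem has no statistical query algorithm of complexity $\mathrm{poly}(d,1/\alpha)$ [14]. It has no algorithm of that running time at all if Learning with Errors is subexponentially hard [15].

**Proposition 9.** *Let $n=2$, $q\ge2$ and $\beta=\beta_0/2$, and take $k$ from Theorem 3. Suppose that at cost $c=\frac12$, a $\mathrm{poly}(d,1/\epsilon)$ learner comes within $\epsilon$ of the best $(k,\beta)$-strong classifier under Gaussian inputs. Then halfspace detection can be solved with complexity $\mathrm{poly}(d,1/\alpha)$. This holds both for running time and for statistical queries.*

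Some restriction on the benchmark is also necessary. The next statement adapts the lower bound of [12] for Massart noise.

**Proposition 10.** *Fix $c\in(0,\frac12)$ and a sufficiently small $\epsilon$. Suppose that, under Gaussian inputs, a statistical query learner attains abstention risk within $\epsilon$ of the error of the best affine halfspace. As $d\to\infty$, it needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(\log(1/\epsilon))}$.*

The proofs are in Appendix F.

## 6 Conclusion

For regular polynomial classifiers over Gaussian inputs, any fixed abstention cost below $\frac12$ permits agnostic learning in polynomial time, with nearly $1/\epsilon$ examples and nearly $\log(1/\epsilon)$ labels up to polynomial factors in $d$. Regularity holds for generic scores of every fixed degree in high dimension. Finding the best exponent of $d$, treating other input distributions, and competing with benchmarks that themselves abstain are natural next steps for these classifiers.

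## A Extended related work

Polynomial regression attains $\mathrm{OPT}+\epsilon$ without abstention, with an exponent of $d$ that is polynomial in $1/\epsilon$ [19, 24]. Daniely [7] combined it with localization to obtain an approximation scheme for halfspaces. Awasthi et al. [1] used a similar combination for Massart noise. Our bands follow these works.

Recent approximation algorithms for multi-index models [9, 10, 13] rely on a low-dimensional relevant subspace, which our classifiers need not have. The algorithm of [11] has a weaker error guarantee than ours, but it needs no regularity and tolerates corrupted inputs. Zhu and Nowak [27] obtain efficient active learning with abstention from a regression oracle for a well-specified model.

The use of strong convexity created by abstention is due to [4]. Boosting against residuals with clipping appears in [16], and testing the residual against the learner's own decision appears in [17]. Lemma 5 uses the integration by parts of Malliavin calculus [21]. The proof of Theorem 3 uses Kane's decomposition lemma [20]; see [18] for related negative-moment bounds. It also uses the principle that forms with small contractions behave like independent Gaussians [8, 22].

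## B Approximation near the boundary

*Proof of Lemma 5.* Fix $a\ne b$, and put $p=P_{ab}$ and $w=p^2+|\nabla p|^2$. For $\zeta>0$, let $v=\nabla p/(w+\zeta)$ and $v^*=x\cdot v-\operatorname{div}v$. Direct differentiation gives
$$|v|\le w^{-1/2},\qquad |v^*|\le\frac{|\mathcal Lp|+2|p|+2|\nabla^2p|}{w}.$$
Smoothness bounds $\|1/w\|_4$, and hypercontractivity bounds the $L^{12}$ norm of the numerator. Both right-hand sides therefore have $L^3$ norm at most $C$.

Let $\psi\ge0$, and let $\bar p$ be $p$ clipped to $[-t,t]$. Gaussian integration by parts gives
$$\mathbb E\Big[\psi1_{|p|\le t}\frac{|\nabla p|^2}{w+\zeta}\Big]=\mathbb E\big[\bar p\,(\psi v^*-\langle\nabla\psi,v\rangle)\big]\le Ct\|\psi\|_{1,3/2}.$$
Let $\zeta\to0$. On $\{|p|\le t\}$ we have $1-|\nabla p|^2/w=p^2/w\le tw^{-1/2}$. Another application of Hölder's inequality gives
$$\mathbb E[\psi1_{|p|\le t}]\le Ct\|\psi\|_{1,3/2}\qquad\text{for all }t>0. \tag{4}$$

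Now put $Q=(p-S_{ab})/t$, so that $\|Q\|\le\sqrt2$. Where $|S_{ab}|\le t$, we have $|p|\le t(1+|Q|)$. Taking the least $j\ge1$ with $1+|Q|\le2^j$ shows that
$$1_{|S_{ab}|\le t}\le8\sum_{j\ge1}4^{-j}(1+Q^2)1_{|p|\le2^jt}.$$
By Hölder's inequality, $\|(1+Q^2)|\psi|\|_{1,3/2}\le C\|\psi\|_{1,2}$ for any $\psi$. Apply (4) to each term and sum over $j$ and over the pairs $(a,b)$. This proves part 1.

For part 2, put $Z=S'_{ab}-S_{ab}$, so that $\|Z^2\|_{1,2}\le C\theta^2$. By part 1,
$$\mathbb P\big[|Z|\ge|S_{ab}|>M\theta\big]\le\sum_{j\ge0}\frac{\mathbb E[Z^21_{B(S,2^{j+1}M\theta)}]}{(2^jM\theta)^2}\le\frac{C\theta}M .$$
Summing over the pairs completes the proof. ∎

*Proof of Lemma 6.* Write $P=S+\theta Q$, with $\|Q\|\le1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

For a cell $I$ and $a\ne b$, define a function $\chi_{ab}$ on all of $\mathbb R^d$ as follows.

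* If $S_{ab}>M\theta$ on $I$, set $\chi_{ab}=1$.
* If $S_{ab}<-M\theta$ on $I$, set $\chi_{ab}=0$.
* Otherwise, choose a value $s_{ab}$ taken by $S_{ab}/\theta$ on $I$, and set $\chi_{ab}=\chi(M(s_{ab}+Q_{ab}))$.

Let $\phi_{I,a}=\prod_{b\ne a}\chi_{ab}$.

In the third case, $s_{ab}+Q_{ab}$ is within $1/M$ of $P_{ab}/\theta$ on $I$. Consider the set
$$E=T(S,P,M\theta)\cup B(P,2\theta/M).$$
On $I\setminus E$ we have $\chi_{ab}=1_{P_{ab}>0}$ for all $a\ne b$, and hence $\phi_I=f$. Outside $B\cup E$ we have $f_S=f$. Lemma 5 gives $\mathbb P[E]\le C\theta/M$.

Set $F=\Pi_m\phi_I$ on $I$. Its coefficients lie in $[-1,1]$ because $\|\phi_{I,a}\|\le1$. The chain rule and hypercontractivity give $\|\mathcal L\phi_{I,a}\|\le CM^2$. By Lemma 5 and (1),
$$\sum_I\mathbb E\big[1_I|\phi_I-\Pi_m\phi_I|_1\big]\le\Lambda\cdot CM\theta\cdot\frac{M^2}{\sqrt m}=\frac{C\theta}M.$$
The set $E$ contributes at most $n\,\mathbb P[E]$ more. ∎

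## C Boosting guarantee

*Proof of Lemma 7.* For $|\alpha|\le m$, hypercontractivity gives $\|H_\alpha^2\|_{1,2}\le(1+\sqrt{2m})3^m$. By Lemma 5 and the choice of $A$,
$$\mathbb P[B]\le A\theta,\qquad\mathbb E|b|^2\le A\theta\quad\text{for all }b\in\mathcal B\cup\{1_Bg\}. \tag{5}$$
Since $|y-u|_\infty\le1$, the variables $1_B\langle y-u,b\rangle$ also have second moment at most $A\theta$.

The potential $\mathbb E[1_B|y-u|^2]$ is initially at most $A\theta$. Each update uses a direction whose signed correlation is at least $\tau/2$, and clipping cannot increase the potential. Each update therefore lowers it by at least
$$2\cdot\frac\tau{2A\theta}\cdot\frac\tau2-\Big(\frac\tau{2A\theta}\Big)^2A\theta=\frac{\tau^2}{4A\theta}.$$
So BOOST stops within its cap, and at that point every correlation is at most $\tau$ in absolute value.

On $B$, the optimality of $g(x)$ and strong concavity give
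$$\langle u,f\rangle-\mu|f|^2\le\langle u,g\rangle-\mu|g|^2-\mu|f-g|^2.$$
The integrand of $\Phi(g)-\mathrm{err}(f)+\mu\|f-g\|^2$ is therefore at most
$$\langle y-u,f-g\rangle\le|f-F|_1+\langle y-u,F-g\rangle$$
on $B$, where $F$ is given by Lemma 6. Outside $B$ we have $g=F=f_S$, and the integrand is at most $(1+2\mu)1_{f\ne g}\le|f-F|_1$. Hence
$$\Phi(g)-\mathrm{err}(f)+\mu\|f-g\|^2\le\mathbb E|f-F|_1+(N+1)\tau\le C\theta/M.$$

Replacing the integral in (2) by the average over the grid changes the acceptance probability by at most $1/k'$ on $B$, and not at all outside $B$. This costs at most $\theta/M$. Selecting by estimated risk costs at most $2\theta/M$ more. Thus $R(h,r)\le\Phi(g)+3\theta/M$, which proves (3). ∎

## D Recentering

*Proof of Lemma 8.* Let $D\ge1$ be a constant to be chosen, and put $\nu=D^{-7}$. For $S'$ in the ball $\mathcal K=\{S'\in\mathcal V:\|S'-S\|\le\theta\}$, define
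$$\ell(S',a,x)=\sum_{b\ne a}1_{|S_{ab}(x)|\le D\theta}\,\big(\theta/D-S'_{ab}(x)\big)_+ .$$
For a classifier $z$, let $L_z(S')=\mathbb E[\ell(S',z(x),x)]$. This function is convex in $S'$. We minimize it for $z=\operatorname{argmax}_ag_a$.

Assume the hypotheses of the lemma, so that $P\in\mathcal K$. In Hermite coordinates, Lemma 5 bounds the second moment of a stochastic subgradient by $CD\theta(d+1)^q$. Averaged projected stochastic subgradient descent, run for $\lceil D^5(d+1)^q/\theta\rceil$ steps, thus returns $\widehat S\in\mathcal K$ with
$$\mathbb E\,L_z(\widehat S)\le L_z(P)+C\theta^2/D^2.$$

If $z(x)\ne f(x)$, then $|f(x)-g(x)|^2\ge\frac12$. Hence $\mathbb P[z\ne f]\le2\nu\theta$. Also,
$$0\le\ell\le C\,1_{B(S,D\theta)}\,(D\theta+|S'-S|),$$
and the right-hand side has second moment at most $CD^3\theta^3$ by Lemma 5. The Cauchy–Schwarz inequality gives $|L_z-L_f|\le C\theta^2/D^2$ throughout $\mathcal K$. Furthermore,
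$$L_f(P)\le n(\theta/D)\,\mathbb P[B(P,\theta/D)]\le C\theta^2/D^2.$$
Together these bounds give $\mathbb E\,L_f(\widehat S)\le C\theta^2/D^2$.

Suppose $f(x)$ is not the unique maximizer of $\widehat S(x)$. Then either $\ell(\widehat S,f(x),x)\ge\theta/D$, or $x\in T(S,\widehat S,D\theta)\cup T(S,P,D\theta)$. The expected probability of this event is therefore at most $C\theta/D$. Choose $D$ so that this is at most $\theta/(24K)$.

By Markov's inequality and rigidity, with probability at least $\frac34$ the score $\widehat S$ is nonzero and its normalization is within $\theta/6$ of $P$.

Repeat the procedure $O(\log\frac1{\delta'})$ times. With probability at least $1-\delta'$, more than half of the runs succeed. Select a normalized output that is within $\theta/3$ of more than half of the normalized outputs, or select $S$ if there is none. On the success event, the selection is within $\theta/2$ of $P$. Return its projection onto $\mathcal K$, which is no farther from $P$. ∎

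## E Regularity

### E.1 Proof of Theorem 3

In this proof, constants depend only on $(n,q,\beta)$ unless indicated otherwise.

**Smoothness.** We use the following case of Kane's decomposition lemma [20].

> For each $q$ there are $k_0$ and $C_q$ with this property. If $p$ has degree $q$, $\|p\|\le1$, and $\mathbb P[|\nabla p|<s]>s^9$ for some $s\in(0,1)$, then $p^{[q]}$ is within $C_q\sqrt s$ of $\mathcal S_{k_0}$.

Let $k\ge k_0$ and apply this to $p=P_{ab}/\sqrt2$. We get $\mathbb P[|\nabla p|<s]\le s^9$ for all $s<\min(1,(\beta/C_q)^2)$. Hence
$$\mathbb E|\nabla P_{ab}|^{-8}\le C, \tag{6}$$
which implies smoothness.

**Rigidity.** Suppose no pair $(k,K)$ works. Then for each large $k$ there are, in some dimension, a $(k,\beta)$-strong $P$ and a score $P'$ of norm one with
$$\mathbb P[f_{P'}\ne f_P]<\theta/k,\qquad\theta=\|P'-P\|\in(0,2]. \tag{7}$$
Put $Q=(P'-P)/\theta$. Then $\|Q\|=1$ and $2\langle P,Q\rangle=-\theta$. We let $k\to\infty$ and derive a contradiction.

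*Step 1: removing products.* Start with $Y_a=P_a^{[q]}$. If some $s\in\mathcal S_1$ and some $a$ satisfy $|\langle Y_a,s\rangle|>\|s\|/\sqrt k$, add $s$ to a list and project all the $Y_a$ onto the orthogonal complement of the list. Each step lowers $\sum_a\|Y_a\|^2\le1$ by more than $1/k$, so the process ends within $k$ steps.

Since $P$ is strong, $\|t\cdot Y\|\ge\beta|t|$ whenever $\sum_at_a=0$. Also $\sum_aY_a=0$. The $Y_a$ thus span a space of dimension $n-1$. Let $G=(G_1,\dots,G_{n-1})$ be an orthonormal basis of it. Then
$$|\langle G_i,s\rangle|\le Ck^{-1/2}\|s\|\qquad\text{for all }s\in\mathcal S_1. \tag{8}$$
Write $P=WG+U$ and $Q=W'G+V$, where $W,W'$ are matrices and all coordinates of $U,V$ are orthogonal to the $G_i$. For $\sum_at_a=0$ we have $|W^\top t|=\|t\cdot Y\|\ge\beta|t|$.

*Step 2: a Gaussian limit.* Write $G_i=I_q(\gamma)$, where $I_l$ is the multiple Wiener integral of order $l$ and $\gamma$ is a symmetric tensor. For $0<j<q$ and symmetric tensors $\xi,\xi'$ of orders $j$ and $q-j$,
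$$\big(I_j(\xi)I_{q-j}(\xi')\big)^{[q]}=I_q(\xi\,\widetilde\otimes\,\xi').$$
By (8), every $d^j\times d^{q-j}$ flattening of $\gamma$ therefore has operator norm $O(k^{-1/2})$.

The product formula [21] expresses $\nabla G_i\cdot\nabla I_l(\xi)$, for $1\le l\le q$, as a fixed linear combination of Wiener integrals of the contractions $\gamma\otimes_j\xi$, with $1\le j\le l$. A contraction with $j<q$ has norm $O(k^{-1/2})|\xi|$. The only other term, $j=l=q$, is the constant $q\langle G_i,I_q(\xi)\rangle$. So for every polynomial $p$ of degree at most $q$,
$$\big\|\tfrac1q\nabla G_i\cdot\nabla p-\langle G_i,p\rangle\big\|\le Ck^{-1/2}\|p\|. \tag{9}$$

Pass to a subsequence on which $W,W',\theta$ converge and $(G,U,V)$ converges in law to $(Z,\bar U,\bar V)$. Second moments converge too, by hypercontractivity.

Since $\mathcal LG_i=qG_i$, we have $\mathbb E[G_i\psi]=\frac1q\mathbb E[\nabla G_i\cdot\nabla\psi]$. Take $\psi=\varphi(G,U,V)$, with $\varphi$ smooth and bounded with bounded derivatives. By (9),
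$$\mathbb E[Z_i\,\varphi(Z,\bar U,\bar V)]=\mathbb E[\partial_{z_i}\varphi(Z,\bar U,\bar V)].$$
Applied to complex exponentials, this shows that $Z$ is standard Gaussian and independent of $(\bar U,\bar V)$.

From now on $W,W'$ denote the limiting matrices. Put $\bar P=WZ+\bar U$ and $\bar Q=W'Z+\bar V$. By Step 1, $W$ maps $\mathbb R^{n-1}$ bijectively onto the sum-zero hyperplane.

*Step 3: some part of the boundary moves.* We claim that there are $a\ne b$, a point $(u,v)$ in the support of $(\bar U,\bar V)$, and $z\in\mathbb R^{n-1}$ such that $p^\circ=Wz+u$ and $q^\circ=W'z+v$ satisfy
$$p^\circ_a=p^\circ_b>p^\circ_e\quad\text{for all }e\notin\{a,b\},\qquad q^\circ_b>q^\circ_a. \tag{10}$$

Suppose not. Fix $(u,v)$ in the support and $a\ne b$. The affine function $z\mapsto(W'z+v)_{ab}$ then vanishes on a nonempty relatively open subset of the hyperplane $\{(Wz+u)_{ab}=0\}$. It therefore equals $\lambda_{ab}(Wz+u)_{ab}$, where $\lambda_{ab}=\lambda_{ba}$ depends only on $W,W'$.

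For distinct $a,b,e$, the forms $(Wz)_{ab}$ and $(Wz)_{be}$ are linearly independent and sum to $(Wz)_{ae}$. This forces $\lambda_{ab}=\lambda_{be}=\lambda_{ae}$. Thus $\bar Q=\lambda\bar P$ for a constant $\lambda$.

The norm identities give $|\lambda|=1$ and $2\lambda=-\lim\theta$. Hence $\lambda=-1$, $\theta\to2$, and $(P,P')$ converges in law to $(\bar P,-\bar P)$. The coordinates of $\bar P$ are almost surely distinct, so $\mathbb P[f_{P'}\ne f_P]\to1$. This contradicts (7) and proves the claim.

*Step 4: the probability of disagreement.* Choose $\rho>0$ and a smooth, compactly supported $\chi:\mathbb R^{2n}\to[0,1]$ with $\chi(p^\circ,q^\circ)>0$. By (10), we can arrange that $\psi=\chi(P,Q)>0$ implies $Q_{ba}>\rho$ and $P_a>P_e$ for all $e\notin\{a,b\}$.

If $\psi>0$ and $0<P_{ab}<\rho\theta$, then $f_P=a$ and $P'_{ab}<0$. Let $\omega_k$ be the density of $P_{ab}$ under the Gaussian measure weighted by $\psi$. Then
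$$\mathbb P[f_{P'}\ne f_P]\ge\int_0^{\rho\theta}\omega_k(s)\,ds. \tag{11}$$

We show that these densities exist and are equicontinuous. Integrate by parts as in Lemma 5, now with $v=\nabla P_{ab}/(|\nabla P_{ab}|^2+\zeta)$, and let $\zeta\to0$ using (6). This gives
$$\omega_k(s)=\mathbb E[1_{P_{ab}>s}X],\qquad X=\psi v^*-\langle\nabla\psi,v\rangle,\qquad\|X\|_3\le C_\chi.$$
The same formula with $\psi=1$ shows that $P_{ab}$ has a bounded density. By Hölder's inequality,
$$|\omega_k(s)-\omega_k(s')|\le C_\chi|s-s'|^{2/3}.$$

The weighted measures converge weakly. By the Arzelà–Ascoli theorem, $\omega_k$ therefore converges locally uniformly to the density $\omega$ of $\bar P_{ab}$ under the weight $\chi(\bar P,\bar Q)$.

Conditionally on $(\bar U,\bar V)$, this density at $s$ is a Gaussian integral of $\chi$ over the hyperplane $\{\bar P_{ab}=s\}$. That integral is bounded, is continuous in $s$ and in the conditioning point, and is positive at $(0,u,v)$. Since $(u,v)$ lies in the support, $\omega(0)>0$.

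So for large $k$, the densities $\omega_k$ are bounded below by a positive constant on a fixed neighborhood of zero. As $\theta\le2$, the right-hand side of (11) is at least a fixed positive multiple of $\theta$. This contradicts (7). ∎

### E.2 Proof of Proposition 4

Let $D_q=\Theta(d^q)$ be the number of Hermite polynomials of degree $q$, and put $P=P^\circ+\sigma\Xi$. For large $d$, we have $\dim\mathcal V\le2nD_q$.

For a fixed unit $t$ with zero sum, $(t\cdot P)^{[q]}$ is a spherical Gaussian vector whose coordinates have variance at least $\sigma^2/(2nD_q)$. It lies in any given ball of radius $3\rho$ with probability at most $(C\sqrt n\rho/\sigma)^{D_q}$, where $C$ is absolute. Put $\rho=3\beta_0\sigma/\sqrt n$, with $\beta_0$ small enough that this is at most $e^{-D_q}$ and $\rho\le1$.

Cover the ball of radius $4$ by a grid of cubes of diameter $\rho$. The grid is defined by $\mathrm{poly}(d)$ hyperplanes. The set $\mathcal S_k$ lies in the image of a quadratic map with $O(d^{q-1})$ parameters. By Warren's bound [26], $s$ quadratic polynomials in $l$ variables have at most $(Cs)^l$ sign patterns. So $\mathcal S_k$ meets at most $\exp(O(d^{q-1}\log d))$ of the cubes.

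Take a union bound over the centers of these cubes and a $(\rho/3)$-net of vectors $t$. Also, $\|P\|\le3$ with probability $1-e^{-\Omega(d^q)}$. On the resulting event, every $(t\cdot P)^{[q]}$ is at distance at least $\rho$ from $\mathcal S_k$. Normalizing loses at most a factor of three. ∎

## F Lower bounds

For $n=2$, we identify a polynomial $p$ with the score $(p,-p)/\sqrt2$.

*Proof of Proposition 9.* Sample a polynomial $G$ from Proposition 4, with $P^\circ=0$ and $\sigma=1$, then center and normalize it. With high probability it is $(k,\beta_0/\sqrt2)$-strong, and hence $K$-regular. For $\xi\in(0,1]$, rigidity applied to the normalization of $G+\xi$ gives
$$\mathbb P[|G|\le\xi]\ge\xi/(2K).$$

Given a detection example $(x,y)$, draw an independent Gaussian $x'\in\mathbb R^d$. Label $(x,x')$ by $y$ if $|G(x')|\le\xi=\alpha/4$, and by a fair coin otherwise.

If the original labels are independent and fair, every pair has risk $\frac12$. Otherwise, consider $p=(w\cdot x+G(x'))/\sqrt2$. It is $(k,\beta_0/2)$-strong, because restricting leading forms to the variables $x'$ preserves $\mathcal S_k$ and does not increase distances. The correlation of $\operatorname{sign}p$ with the new label is at least
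$$\mathbb P[|G|\le\xi]\,\big(\alpha-2\mathbb P[|w\cdot x|\le\xi]\big)\ge\frac{\alpha^2}{16K}.$$
With $\epsilon=\alpha^2/(64K)$, the learner returns a pair of risk at most $\frac12-\epsilon$. Estimating this risk decides the problem. Statistical queries to the new distribution are simulated by averaging over $x'$ and the coin. ∎

*Proof of Proposition 10.* Let $z\sim\mathcal N(0,1)$ and choose $t$ with $\mathbb P[z>t]=2\epsilon$. Put $m=\lfloor\log(c/(2\sqrt{2\epsilon}))\rfloor$. Every univariate polynomial $p$ of degree at most $m$ satisfies
$$\mathbb E[|p|1_{z>t}]\le\sqrt{2\epsilon}\,e^m\|p\|_1\le\tfrac c2\|p\|_1.$$
It follows that $(2-c)\,|\mathbb E[p1_{z>t}]|\le c\,\mathbb E[|p|1_{z\le t}]$. By the Hahn–Banach theorem, there is a function $\psi$ orthogonal to all these polynomials, with $\psi=2-c$ on $\{z>t\}$ and $|\psi|\le c$ elsewhere.

Compare the label laws
$$\mathbb E[y\mid x]=c-1\qquad\text{and}\qquad\mathbb E[y\mid x]=c-1+\psi(w\cdot x),$$
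where $w$ is an unknown unit vector. Under the first, every pair has risk at least $c/2$. Under the second, the constant $-1$ has error $c/2$, and $y=+1$ whenever $w\cdot x>t$. So $\operatorname{sign}(w\cdot x-t)$ has error $c/2-2\epsilon$. The learner, followed by one more query, therefore distinguishes the two laws.

The expectations of a query under these laws differ by the correlation of a bounded function with $\psi(w\cdot x)$. The hidden-direction bound of [14] states that, for bounded $\psi$ orthogonal to all polynomials of degree at most $m$, detecting such a correlation requires $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(m)}$. Here $m=\Omega(\log(1/\epsilon))$. ∎
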